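# Exact convergence rate of finite-peak approximations to the 1RSB transition temperature of diluted $p$-spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $\pm J$ $p$-spin glass, $p\ge3$, on random graphs whose degree distribution has mean greater than $p$ and a finite third moment. We restrict the cavity field distribution in the variational formula for the static 1RSB transition temperature to $n$ symmetric pairs of peaks. We prove that the smallest possible error is $e^{-(\Omega+o(1))n}$, where $\Omega$ is given explicitly by a ratio of complete elliptic integrals. For bounded degrees, and in particular on regular graphs, adding an arbitrary mixture of the two-body cavity fields of Ueda and Sasa does not change this exponent.

## 1. Introduction

Spin glasses on sparse random graphs are basic models for glasses, constraint satisfaction problems and error-correcting codes [1]. They are harder to solve than infinite-range models because their order parameter is a distribution of cavity fields even in the simplest cases.

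This difficulty already appears in the static one-step replica symmetry breaking (1RSB) temperature $T_{\rm K}$ of the $p$-spin model. Its value is usually estimated by population dynamics [2, 3]. The cavity formula behind these estimates is now a theorem [4, 5], but it involves a maximization over all distributions. A trial distribution bounds $T_{\rm K}$ from one side, and the formula does not say how good the bound is.

Ueda and Sasa [6] proposed a calculation with only a few scalar unknowns. They analyzed the Franz–Parisi potential [7] on $C$-regular graphs, kept only two-body cavity fields between replicas, and solved four equations by Newton's method. For $p=3$ and $C=4$ they found $0.651$, close to the numerical value $0.655(5)$ of [3]. They noted that their ansatz is not exact, and they expected inhomogeneous graphs to require another method. This raises the question of how much accuracy a given number of scalar unknowns can provide at fixed connectivity.

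In this paper we answer the question for distributions with $n$ symmetric pairs of peaks, which have $2n-1$ parameters. Let $p\ge3$, and let the degree distribution have mean $C>p$ and a finite third moment. We show that the best estimate $T_n$ satisfies
$$
T_{\rm K}-T_n=\exp\left[-\left(2\pi\frac{\mathbf K(\sqrt{1-r^2})}{\mathbf K(r)}+o(1)\right)n\right].
$$
Here $\mathbf K(r)$ is the complete elliptic integral of the first kind with modulus $r$, and $r\le\tanh(1/T_{\rm K})$ is given in (9). The result consists of a construction and a matching lower bound, and it covers Poisson degrees. For bounded degrees, the lower bound remains true when any mixture of two-body fields is added to the peaks. We do not assume that $C$ or $p$ is large, or that the solution of the cavity equation is unique.

Section 2 introduces the variational formula and the trial distributions. Section 3 states and proves the results. Section 4 compares them with earlier work, and section 5 discusses their scope. Auxiliary lemmas are proved in the appendices.

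## 2. Preliminaries

We consider $N$ Ising spins with Hamiltonian
$$
\mathcal H(\boldsymbol\sigma)=-\sum_eJ_e\prod_{i\in e}\sigma_i .
$$
Each interaction $e$ contains $p$ sites, and the $J_e$ are independent uniform signs. The degrees of the sites are drawn from a distribution with generating function $G$, and the factor graph is uniform given the degrees.

**Standing assumptions.** We assume that $p\ge3$, that the degree has a finite third moment, and that its mean $C=G'(1)$ exceeds $p$.

Regular graphs have $G(x)=x^C$, and Poisson degrees have $G(x)=e^{C(x-1)}$. Let $d+1\le\infty$ be the supremum of the possible degrees, and put $\gamma=G''(1)/C$. Then $d\ge p$ and $2<\gamma\le d$. At inverse temperature $\beta$ we write $\theta=\tanh\beta$.

Let $\mathcal P$ be the set of symmetric probability distributions on $[-1,1]$. It is compact in the weak topology. For $P\in\mathcal P$, let $m_1,m_2,\dots$ be independent samples, and let $\hat P$ be the distribution of $\hat m=\theta m_1\cdots m_{p-1}$. We also use the fields $h$ and $u$ defined by $m=\tanh h$ and $\hat m=\tanh u$. For independent copies $u_1,u_2,\dots$ of $u$, put
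$$
Z_l=\frac{\cosh(u_1+\dots+u_l)}{\cosh u_1\cdots\cosh u_l},\qquad \mathbb EZ_l=1 .
$$
Define
$$
\eta(m)=\frac12\sum_\pm(1\pm m)\log(1\pm m)=\sum_{k\ge1}c_km^{2k},\qquad c_k=\frac1{2k(2k-1)} .
$$
With $l$ drawn from the degree distribution, the Bethe functional and its maximum are
$$
\mathcal B_\beta(P)=\mathbb E[Z_l\log Z_l]-\frac{C(p-1)}p\,\mathbb E\,\eta(\theta m_1\cdots m_p),\qquad
\Delta(\beta)=\max_{P\in\mathcal P}\mathcal B_\beta(P). \tag{1}
$$
We omit the subscript $\beta$ when it is fixed.

Let $L$ be the partition function divided by its average over the $J_e$. Theorem 2.3 and Proposition 3.1 of [5], applied to Example 2.1 there, give
$$
N^{-1}\mathbb E[L\log L]\to\Delta(\beta).
$$
The functional in [5] is $\mathcal B+\log2$. It is maximized there over distributions of mean zero, but it depends only on the distribution of $|m|$. We take the standard characterization of the static 1RSB, or condensation, point [1, 4] as our definition:
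$$
\beta_{\rm K}=1/T_{\rm K}=\inf\{\beta:\Delta(\beta)>0\}. \tag{2}
$$

The density evolution map $\mathcal T:\mathcal P\to\mathcal P$ is defined as follows. Draw $l$ from the excess degree distribution, whose generating function is $G'/C$. Then $\mathcal TP$ is the distribution of $\tanh(u_1+\dots+u_l)$ reweighted by $Z_l$. In the cavity method, the value of $\mathcal B$ at a nontrivial fixed point of $\mathcal T$ is the difference between the two branches of the Franz–Parisi generating function that are compared in [6]; see [8].

We next specify the trial distributions. A distribution $P$ represents the weight $\int dP(m)\prod_{a=1}^R(1+m\sigma^{(a)})$ on $R$ replicas of a spin. By a Gaussian integration, the two-body weight $\exp(s\sum_{a<b}\sigma^{(a)}\sigma^{(b)})$ of [6] corresponds at $R=1$ to the distribution $\nu_s$ of
$$
m=\pm\tanh(s+\sqrt s\,\xi),
$$
where $\xi$ is a standard Gaussian variable and the sign is uniform. Let $\mathcal A_n^+$ be the set of probability distributions
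$$
P=\sum_{i=1}^n\omega_i\frac{\delta_{m_i}+\delta_{-m_i}}2+\int_{[0,\infty)}\nu_s\,d\varpi(s), \tag{3}
$$
with $\omega_i\ge0$, $m_i\in[0,1]$ and an arbitrary nonnegative measure $\varpi$. Let $\mathcal A_n$ be the subset with $\varpi=0$. For either class we put
$$
\Delta_n(\beta)=\sup_{P\text{ in the class}}\mathcal B_\beta(P),\qquad \beta_n=1/T_n=\inf\{\beta:\Delta_n(\beta)>0\}. \tag{4}
$$
Clearly $T_n\le T_{n+1}\le T_{\rm K}$.

Our calculations use the moments $q_k(P)=\int m^{2k}dP$ and the transform
$$
w_P(t)=\int\frac{\cos 2th}{\cosh h}\,dP,\qquad y_P=w_{\hat P},
$$
where the integrand is zero at $m=\pm1$. Both functions take values in $[-1,1]$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathbb R,\mu)$, where
$$
d\mu(t)=\frac{dt}{(1+4t^2)\cosh\pi t}.
$$

**Lemma 1.** For $P,Q\in\mathcal P$,
$$
\langle1-w_P,1-w_Q\rangle=\sum_kc_kq_k(P)q_k(Q), \tag{5}
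$$
$$
w_{\mathcal TP}=G'(y_P)/C, \tag{6}
$$
$$
\mathcal B(P)=\int\big[G(y_P)-1+C(1-y_P)\big]d\mu-\frac{C(p-1)}p\sum_kc_k\theta^{2k}q_k(P)^p . \tag{7}
$$

The proof is in Appendix A. It follows that $\mathcal B$ and $\mathcal T$ are jointly continuous in $(\beta,P)$. For $0<\rho\le1$ we define
$$
\|P-Q\|_\rho^2=\sum_kc_k\rho^{2k}\big(q_k(P)-q_k(Q)\big)^2. \tag{8}
$$
Each of these distances induces the weak topology on $\mathcal P$. By (5), $\|P-Q\|_\rho\le\|P-Q\|_1=\|w_P-w_Q\|$.

## 3. Results

If $d<\infty$, let $M$ be the largest solution in $[0,1]$ of
$$
M=\tanh\big(d\,\operatorname{artanh}(\theta M^{p-1})\big).
$$
If $d=\infty$, let $M=1$. Define
$$
r(\beta)=\theta M^p,\qquad \Omega(r)=2\pi\frac{\mathbf K(\sqrt{1-r^2})}{\mathbf K(r)} . \tag{9}
$$
The function $\Omega$ is continuous and decreasing on $(0,1)$. Lemma 3 will show that $r>0$ at the temperatures considered below.

**Theorem 1.** Under the standing assumptions, define $T_n$ with the class $\mathcal A_n$. Then $T_n<T_{\rm K}$ for every $n\ge1$, and
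$$
\lim_{n\to\infty}\frac1n\log(T_{\rm K}-T_n)=-\Omega\big(r(\beta_{\rm K})\big).
$$
If $d<\infty$, the same statements hold with the class $\mathcal A_n^+$.

**Theorem 2.** In either setting of Theorem 1, let $\Delta(\beta)>0$ and $r=r(\beta)$. For every $n\ge1$,
$$
0\le\Delta(\beta)-\Delta_n(\beta)\le\frac{4p^2C\gamma}{1-r^2}\,e^{-(n-1/2)\Omega(r)} . \tag{10}
$$
The exponent is optimal: $n^{-1}\log(\Delta(\beta)-\Delta_n(\beta))\to-\Omega(r)$.

We first study the maximizers of $\mathcal B$. We then construct good $n$-peak distributions, and finally show that they cannot be improved.

### 3.1. Maximizers and near-maximizers

**Lemma 2.** Let $q_k$, $\tilde q_k$ and $q_k'$ be the moments of $P$, $\tilde P$ and $\mathcal TP$, and put
$$
\mathcal E(P)=\sum_kc_k\theta^{2k}\max(q_k,q_k')^{p-2}(q_k'-q_k)^2 .
$$

(a) We have
$$
\mathcal B(\tilde P)-\mathcal B(P)=C(p-1)\sum_kc_k\theta^{2k}\int_{q_k}^{\tilde q_k}(q_k'-x)x^{p-2}dx+\mathcal R,
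$$
where
$$
|\mathcal R|\le\frac{C\gamma}2\sum_kc_k\theta^{4k}\big(\tilde q_k^{\,p-1}-q_k^{p-1}\big)^2 .
$$

(b) $\mathcal E(P)\le\frac2C(p\gamma)^{p-1}\big(\Delta-\mathcal B(P)\big)$. In particular, every maximizer is a fixed point of $\mathcal T$.

(c) $\|\mathcal T^{i+1}P-\mathcal T^iP\|_1\le(p\gamma)^i\sqrt{\mathcal E(P)}$ for $i\ge1$.

(d) If $P\ne\delta_0$ and $\mathcal B(P)\ge0$, then $\gamma\theta^2q_1^{p-2}\ge4/3$.

*Proof.* (a) Expand the integrand of (7) around $y_P$. By (5) and (6), the linear term is
$$
C\langle1-w_{\mathcal TP},\,y_P-y_{\tilde P}\rangle=C\sum_kc_k\theta^{2k}q_k'\big(\tilde q_k^{\,p-1}-q_k^{p-1}\big).
$$
Together with the change in the last term of (7), this gives the stated sum. Since $|G''|\le C\gamma$ on $[-1,1]$, the remainder is at most $\frac{C\gamma}2\|y_{\tilde P}-y_P\|^2$ in absolute value. By (5),
$$
\|y_{\tilde P}-y_P\|^2=\sum_kc_k\theta^{4k}\big(\tilde q_k^{\,p-1}-q_k^{p-1}\big)^2. \tag{11}
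$$

(b) Take $\tilde P=(1-\alpha)P+\alpha\mathcal TP$ with $\alpha=1/(p\gamma)$. Put $e_k=|q_k'-q_k|$ and $\tilde e_k=|\tilde q_k^{\,p-1}-q_k^{p-1}|$. Since $\max(q_k,\tilde q_k)\ge\alpha\max(q_k,q_k')$,
$$
\alpha^{p-1}\max(q_k,q_k')^{p-2}e_k\le\tilde e_k\le(p-1)\alpha e_k .
$$
The integral in (a), multiplied by $p-1$, is at least $(1-\alpha)e_k\tilde e_k$. Hence
$$
\mathcal B(\tilde P)-\mathcal B(P)\ge C\Big(1-\alpha-\frac{p-1}{2p}\Big)\sum_kc_k\theta^{2k}e_k\tilde e_k\ge\frac C2\alpha^{p-1}\mathcal E(P).
$$
The claim follows because $\mathcal B(\tilde P)\le\Delta$.

(c) By (6) and (11), any $Q,\tilde Q\in\mathcal P$ satisfy
$$
\|\mathcal TQ-\mathcal T\tilde Q\|_1\le\gamma\|y_Q-y_{\tilde Q}\|\le p\gamma\|Q-\tilde Q\|_1 .
$$
Equation (11) also gives $\|y_{\mathcal TP}-y_P\|\le p\sqrt{\mathcal E(P)}$. Now use induction on $i$.

(d) Apply (a) around $\delta_0$, which is a fixed point with $\mathcal B(\delta_0)=0$. Since $q_k\le q_1$,
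$$
\mathcal B(P)\le C\Big(\frac\gamma2\theta^2q_1^{p-2}-\frac{p-1}p\Big)\sum_kc_k\theta^{2k}q_k^p ,
$$
and $2(p-1)/p\ge4/3$. ∎

Part (d) shows that $\beta_{\rm K}>0$. For $P=(\delta_1+\delta_{-1})/2$, equation (A.2) gives $\mathcal B(P)\ge(C/p)\eta(\theta)-\log2$. This is positive for large $\beta$, so $\beta_{\rm K}\le\beta_n<\infty$. By continuity, $\Delta(\beta_{\rm K})=0$.

We call a maximizer *nontrivial* if it differs from $\delta_0$. One exists whenever $\Delta(\beta)>0$. One also exists at $\beta_{\rm K}$: take a limit of maximizers along a sequence $\beta\downarrow\beta_{\rm K}$ with $\Delta(\beta)>0$, and use (d).

The next two lemmas are proved in Appendix B. We write $H=\operatorname{artanh}M\le\infty$ and $\tau=\theta M^{p-2}$.

**Lemma 3.** The support of every nontrivial maximizer is the whole interval $[-M,M]$.

**Lemma 4.** Let $P$ be a nontrivial maximizer and let $0<H'<H$. There are a neighbourhood $\mathcal N$ of $P$ and a constant $c>0$ with the following property. If $j\ge1$ and $Q,\mathcal TQ,\dots,\mathcal T^{j-1}Q\in\mathcal N$, then
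$$
(\mathcal T^jQ)\big(|h-x|\le2H'\theta^j\big)\ge c^{\,j+1}\qquad\text{for all }|x|\le H'.
$$

We also need Blaschke products
$$
B(v)=\prod_{i=1}^D\frac{v-z_i}{1-z_iv},\qquad z_i\in[0,1).
$$
They satisfy $|B|\le1$ in the unit disc and $|B|=1$ on its boundary. The following facts are established in Appendix C.

**Lemma 5.** Let $0<x<1$, let $B$ have degree $D\ge1$, and put $\kappa=\max_{[0,x]}|B|$.

(a) We always have $\kappa\ge e^{-D\Omega(x)/4}$. For a suitable choice of zeros in $[0,x]$, $\kappa\le2e^{-D\Omega(x)/4}$.

(b) If all $z_i\le\theta$, then $|B|\ge c\kappa$ on a subinterval of $[0,x]$ of length $cx/D^3$, where $c>0$ depends only on $\theta$.

(c) If all $z_i\le\theta$, $0<\ell\le x$ and $x+\ell^2\le1$, then $\max_{[0,x+\ell^2]}|B|\le\kappa\exp\big(4D\sqrt\ell/(1-\theta)\big)$.

### 3.2. Construction of the peaks

**Proposition 1.** Let $P$ be a nontrivial maximizer. There are $P_n\in\mathcal A_n$ such that $P_n\to P$ and $\Delta-\mathcal B(P_n)$ is at most the right-hand side of (10).

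*Proof.* Let $\lambda$ be the distribution of $v=\tau m^2$ under $P$. By Lemma 3, its support is $[0,r]$. Take the product of degree $2n-1$ given by Lemma 5(a) for $x=r$, and let $B$ be this product multiplied by $v$. Let $Y(v)=\prod_{i=1}^{2n-1}(1-z_iv)$ be its denominator.

The $n$-point Gauss quadrature rule for the positive measure $d\lambda/Y$ has nodes $v_i\in(0,r)$ and weights $\lambda_i>0$. It is exact for polynomials of degree at most $2n-1$. Therefore $\tilde\lambda=\sum_i\lambda_iY(v_i)\delta_{v_i}$ agrees with $\lambda$ on the space
$$
V=\{X/Y:\ X\text{ a polynomial},\ \deg X\le2n-1\}.
$$
Since $1\in V$, the measure $\tilde\lambda$ is a probability distribution. Let $P_n\in\mathcal A_n$ be the symmetric distribution under which $\tau m^2$ has distribution $\tilde\lambda$. It is supported in $[-M,M]$.

Consider the Hardy space $\mathbb H^2$ of power series with square-summable coefficients. The space $V$ is the orthogonal complement of $B\mathbb H^2$. Thus any $f$ of norm one can be written as $f_0+Bf_1$, with $f_0\in V$ and $f_1$ of norm at most one. By the Cauchy–Schwarz inequality, $|f_1|\le(1-r^2)^{-1/2}$ on $[0,r]$. Hence
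$$
\Big|\int f\,d(\lambda-\tilde\lambda)\Big|\le\frac{2\max_{[0,r]}|B|}{\sqrt{1-r^2}} .
$$
Taking the supremum over $f$ gives
$$
\Sigma:=\sum_k\tau^{2k}\big(q_k(P)-q_k(P_n)\big)^2\le\frac{16}{1-r^2}e^{-(n-1/2)\Omega(r)} .
$$
In particular $P_n\to P$.

Apply Lemma 2(a) with $\tilde P=P_n$. We have $q_k'=q_k$ and $q_k,\tilde q_k\le M^{2k}$. Using also $c_k\le1/2$, we obtain
$$
\mathcal B(P)-\mathcal B(P_n)\le\frac C4\big[(p-1)+\gamma(p-1)^2\big]\Sigma\le\frac{p^2C\gamma}4\Sigma .\qquad∎
$$

### 3.3. The lower bound

A near-maximizer hardly moves under $O(\log n)$ steps of density evolution. Those steps nevertheless spread its mass over all intervals of length of order $n^{-3}$ away from the edge of the support. We show that $n$ peaks cannot be very close to such a distribution.

**Proposition 2.** Fix $\beta$ and $a>0$. For $n$ in an infinite set, let $P_n\in\mathcal A_n$, or let $P_n\in\mathcal A_n^+$ if $d<\infty$. Suppose that $q_1(P_n)$ is bounded away from zero and that
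$$
\Delta-\mathcal B(P_n)\le e^{-an}.
$$
Then $a\le\Omega(r)$.

*Proof.* Passing to a subsequence, we may assume that $P_n$ converges to a nontrivial maximizer $P$. Put
$$
j=\Big\lceil\frac{4\log n}{\log(1/\theta)}\Big\rceil,\qquad Q_n=\mathcal T^jP_n .
$$
All estimates below are for large $n$, with constants independent of $n$.

*Step 1: $Q_n$ is close to $P_n$.* Choose $M'=\tanh H'\in(0,M)$ and set
$$
\rho=\theta M'^{\,p-2},\qquad v=\rho m^2,\qquad r'=\rho M'^{\,2}=\theta M'^{\,p}.
$$
By Lemma 3, $P_n(|m|>M')$ is bounded below by a constant $c>0$. Thus $q_k(P_n)\ge cM'^{\,2k}$ for every $k$, and
$$
\mathcal E(P_n)\ge c^{\,p-2}\|P_n-\mathcal TP_n\|_\rho^2 .
$$
Since $j=O(\log n)$, parts (b) and (c) of Lemma 2 give
$$
\max_{i\le j}\|P_n-\mathcal T^iP_n\|_\rho\le n^{O(1)}e^{-an/2}. \tag{12}
$$

Let $f(v)=\sum_kf_kv^k$ be analytic on the closed unit disc. Since $1/c_k\le4k^2$, the Cauchy–Schwarz inequality and Parseval's identity give
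$$
\Big|\int f\,d(Q_n-P_n)\Big|\le\Big(\sum_{k\ge1}\frac{|f_k|^2}{c_k}\Big)^{1/2}\|Q_n-P_n\|_\rho\le n^{O(1)}e^{-an/2}\max_{|v|=1}|f'(v)| . \tag{13}
$$

*Step 2: $Q_n$ is spread out.* By (12), all the iterates $\mathcal T^iP_n$ with $i\le j$ lie in the neighbourhood of Lemma 4. The map $h\mapsto\rho\tanh^2h$ is $1$-Lipschitz, and $\theta^j\le n^{-4}$. Therefore, for any fixed $c>0$, each interval of values of $v$ in $[0,r']$ of length $cn^{-3}$ has $Q_n$-probability at least $n^{-O(1)}$.

Let $B$ be any Blaschke product of degree $D=O(n)$ with zeros in $[0,\theta]$. Parts (a) and (b) of Lemma 5 now imply
$$
\int_{v\le r'}B^2\,dQ_n\ge n^{-O(1)}\kappa^2,\qquad \kappa^2:=\max_{[0,r']}B^2\ge e^{-D\Omega(r')/2}. \tag{14}
$$
On the unit circle we have $|B'|\le D(1+\theta)/(1-\theta)=O(n)$.

*Step 3: the class $\mathcal A_n$.* Let $B$ have the $n$ zeros $\rho m_i^2$, where $\pm m_i$ are the peaks of $P_n$. Then $f=B^2$ has integral zero under $P_n$. Comparing (13) and (14) gives $a\le\Omega(r')$. Letting $M'\uparrow M$ proves the claim for $\mathcal A_n$.

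*Step 4: the two-body part concentrates at zero field.* Now let $d<\infty$ and $P_n\in\mathcal A_n^+$. Write $P_n^{(2)}$ for the second term of (3). We claim that for each $\epsilon\in(0,1)$ there is $b>0$ such that
$$
P_n^{(2)}(|h|\ge\epsilon)\le e^{-bn}. \tag{15}
$$

Put $H_1=d\beta$, $H_2=H_1+1$ and $M_i=\tanh H_i$. The distribution $\mathcal TP_n$ is supported on $|h|\le H_1$. Fix one value of $\rho$ from Step 1. For every $k\ge1$,
$$
P_n(|h|\ge H_2)\le\frac{q_k(P_n)}{M_2^{2k}}\le\Big(\frac{M_1}{M_2}\Big)^{2k}+\frac{2k}{(\rho M_2^2)^k}\|P_n-\mathcal TP_n\|_\rho .
$$
Take $k=\lfloor\epsilon_0n\rfloor$ with $\epsilon_0>0$ small. By (12), the right-hand side is exponentially small in $n$.

For fixed $x>0$, we have $\log\nu_s(|h|\ge x)\sim-x^2/(2s)$ as $s\to0$. Moreover, $\nu_s(|h|\ge H_2)$ is bounded below when $s$ is bounded away from zero. With $\zeta=\epsilon^2/(2H_2^2)<1$, there is therefore a constant $c'$ such that
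$$
\nu_s(|h|\ge\epsilon)\le c'\,\nu_s(|h|\ge H_2)^\zeta\qquad\text{for all }s\ge0.
$$
The measure $\varpi$ has mass at most one. Hölder's inequality gives $P_n^{(2)}(|h|\ge\epsilon)\le c'P_n(|h|\ge H_2)^\zeta$, which proves (15).

*Step 5: the class $\mathcal A_n^+$.* Fix $\delta>0$. Choose $\epsilon\in(0,1)$ with
$$
\epsilon^{4\delta}<e^{-(1+\delta)\Omega(r/2)/2}, \tag{16}
$$
and take $b$ from (15). Next choose $M'<M<M''<1$, define $\rho$, $v$ and $r'$ as in Step 1, and put $r''=\rho M''^{\,2}$. Let $B$ have the $n$ zeros $\rho m_i^2$ and $\lceil\delta n\rceil$ further zeros at the origin. By Lemma 5(c), we can take $M'$ and $M''$ so close to $M$, independently of $n$, that
$$
r'\ge r/2,\qquad\max_{[0,r'']}B^2\le e^{bn/2}\kappa^2 .
$$

We use the test function $f(v)=(r''-v)B(v)^2$. The iterates of the increasing map $x\mapsto\tanh(d\operatorname{artanh}(\theta x^{p-1}))$, started at $1$, decrease to $M$. Since $j\to\infty$, the distribution $Q_n$ is supported on $|m|\le M''$. Hence $f\ge0$ on its support, and (14) gives
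$$
\int f\,dQ_n\ge n^{-O(1)}\kappa^2 .
$$

The function $f$ vanishes at the peaks and is nonpositive for $v>r''$. It is at most $\epsilon^{4\delta n}$ for $|h|<\epsilon$. By (15),
$$
\int f\,dP_n\le\epsilon^{4\delta n}+e^{-bn/2}\kappa^2 .
$$
By (14) and (16), this is exponentially smaller than $\kappa^2$. Equation (13) therefore yields $a\le(1+\delta)\Omega(r')$. Let $M'\uparrow M$ and then $\delta\downarrow0$. ∎

### 3.4. The transition temperature

*Proof of Theorem 2.* Proposition 1 gives (10). For large $n$, choose $P_n$ in the class with $\mathcal B(P_n)\ge\Delta_n-e^{-n^2}>0$. Lemma 2(d) bounds $q_1(P_n)$ away from zero. If $\Delta-\Delta_n\le e^{-a'n}$ held for infinitely many $n$ with $a'>\Omega(r)$, then any $a\in(\Omega(r),a')$ would contradict Proposition 2. ∎

*Proof of Theorem 1.* Write $\Omega=\Omega(r(\beta_{\rm K}))$. Differentiating (7) and using (5) and (6), we find
$$
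\theta\frac{\partial\mathcal B}{\partial\theta}=C\sum_k2k\,c_k\theta^{2k}q_k^{p-1}\Big(q_k'-\frac{p-1}pq_k\Big). \tag{17}
$$
This expression is jointly continuous in $(\beta,P)$, and it is positive at every nontrivial fixed point.

Apply Proposition 1 to a nontrivial maximizer $P$ at $\beta_{\rm K}$. It gives $P_n\to P$ with $\mathcal B_{\beta_{\rm K}}(P_n)\ge-O(e^{-n\Omega})$. The derivative (17) is bounded below by a positive constant near $(\beta_{\rm K},P)$. Hence $\beta_n-\beta_{\rm K}=O(e^{-n\Omega})$.

Conversely, choose $\beta_n'\in[\beta_n,\beta_n+e^{-n^2}]$ and $P_n$ in the class with $\mathcal B_{\beta_n'}(P_n)>0$. Lemma 2(d) bounds $q_1(P_n)$ away from zero. Since $\Delta(\beta_{\rm K})=0$ and (17) is bounded uniformly in $P$ near $\beta_{\rm K}$,
$$
\Delta(\beta_{\rm K})-\mathcal B_{\beta_{\rm K}}(P_n)=O\big(\beta_n-\beta_{\rm K}+e^{-n^2}\big).
$$
Proposition 2 shows that, for every $a>\Omega$, we have $\beta_n-\beta_{\rm K}>e^{-an}$ for all large $n$.

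The differences $T_{\rm K}-T_n$ and $\beta_n-\beta_{\rm K}$ are comparable, so the limit follows. Since $T_n$ is nondecreasing, $T_n<T_{\rm K}$ for every $n$. ∎

Table 1 shows the size of the exponent for graphs considered in [6]. It uses numerical estimates of $T_{\rm K}$ and serves only as an illustration.

**Table 1.** The exponent for $p=3$ on $C$-regular graphs.

| $C$ | $T_{\rm K}$ from [3] | $r$ | $\Omega$ | Decimal digits per pair of peaks |
|---|---|---|---|---|
| 4 | 0.655(5) | 0.91 | 4.5 | 1.9 |
| 5 | 0.849(5) | 0.83 | 5.3 | 2.3 |
| 8 | 1.25(1) | 0.66 | 6.6 | 2.9 |

## 4. Relation with previous results

When all replicas are treated equally, the cavity field distribution of [6] is a single $\nu_s$. That calculation also imposes the two-body form on $\hat P$, whereas (1) computes $\hat P$ exactly from $P$. Its numerical output therefore need not equal an estimate of the form (4). Theorem 1 describes what these distributions can achieve in the exact formula. On regular graphs, no mixture of them reaches $T_{\rm K}$. When they are combined with $n$ pairs of peaks, the whole infinite-dimensional family is worth only $o(n)$ additional pairs.

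The peak ansatz still leads to a finite system of scalar equations. Define
$$
\Psi(m)=\sum_kc_k\theta^{2k}q_k^{p-2}(q_k'-q_k)m^{2k}.
$$
By Lemma 2(a), a maximizer in $\mathcal A_n$ with all $\omega_i>0$ and $0<m_i<1$ satisfies the $2n-1$ equations
$$
\Psi'(m_1)=\dots=\Psi'(m_n)=0,\qquad\Psi(m_1)=\dots=\Psi(m_n).
$$
The same equations apply to the inhomogeneous graphs left open in [6].

Formula (1) also determines the mutual information of low-density generator matrix codes on the binary symmetric channel [4, 5, 9]. As noted in [5], each trial distribution gives a bound in one direction. Inequality (10) supplies the other direction from a maximization over $2n-1$ variables. It holds at every $\beta>0$ if $r$ is replaced by $\theta$.

The earlier error bounds that we know for discretizing such distributions are power laws. Tal and Vardy [10] approximate a channel by degraded and upgraded channels with few outputs. Kartowsky and Tal [11] prove that degrading a binary-input channel to $n$ outputs loses $O(n^{-2})$ of mutual information, and this order is optimal in the worst case. Related quantizations give two-sided bounds for broadcasting on trees [12]. Our trial distributions need not be degraded versions of the exact one, because the variational principle already makes the estimate one-sided. This freedom allows exponential convergence.

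Several tools in the proof are known. The moment expansion of the entropy and the Fourier transform of field distributions are standard in coding theory [9, 13, 14], and (5) is a form of the duality rule for entropy in [13]. Rational Gauss quadrature [15] and the use of Blaschke products as extremal and test functions [16, 17] come from approximation theory. Moment matching also underlies the approximation of Gaussian location mixtures by finite ones [18].

What is new is the reduction of the nonlinear problem (1) to a quadrature problem without loss in the exponent. It rests on Lemmas 2–4, which control the unknown maximizer and all nearby near-maximizers, and on the treatment of the two-body part in Proposition 2.

## 5. Concluding remarks

We add three remarks on the scope of the results.

First, the lower bound concerns the classes in (3). It does not cover peaks that are each broadened by a Gaussian, or trial distributions obtained by applying $\mathcal T$ to a few peaks. For unbounded degrees we have proved it only for $\mathcal A_n$.

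Second, $T_n$ is defined by a global maximum. Any trial distribution with $\mathcal B_\beta(P)>0$ proves $T_{\rm K}>1/\beta$. However, we have not shown that Newton's method finds the global maximizer. We also make no claim about the dynamical transition temperature.

Third, the proof uses the fact that an Ising cavity field is a single real number. For the Potts glasses mentioned in [6], quadrature on an interval would have to be replaced by cubature on a simplex. We do not know the corresponding rate.

In summary, under the standing assumptions, $n$ symmetric pairs of peaks determine $T_{\rm K}$ with an optimal error of $e^{-(\Omega+o(1))n}$, with $\Omega$ given by (9). For bounded degrees, adding mixtures of two-body cavity fields leaves this exponent unchanged.

## Appendix A

We prove Lemma 1. Put $\chi_m(t)=\cos(2th)/\cosh h$ for $m=\tanh h$, and note that $\eta(m)=h\tanh h-\log\cosh h$. The bounded function $\phi(h)=\int\cos(2th)\,d\mu(t)$ satisfies
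$$
\phi-\phi''=\int\frac{\cos2th}{\cosh\pi t}\,dt=\frac1{\cosh h}.
$$
The function $[\log2-\eta(\tanh h)]\cosh h$ is a bounded solution of the same equation, and bounded solutions are unique. Hence
$$
\int\chi_m\,d\mu=\log2-\eta(m). \tag{A.1}
$$
In particular, $\mu(\mathbb R)=\log2$.

For $m'=\tanh h'$ we have $\cosh(h\pm h')=(1\pm mm')\cosh h\cosh h'$ and $(1\pm mm')\tanh(h\pm h')=m\pm m'$. These identities give
$$
\chi_m\chi_{m'}=\sum_\pm\frac{1\pm mm'}2\chi_{\tanh(h\pm h')},
$$
$$
\sum_\pm\frac{1\pm mm'}2\,\eta\big(\tanh(h\pm h')\big)=\eta(m)+\eta(m')-\eta(mm').
$$
With (A.1), we obtain $\langle1-\chi_m,1-\chi_{m'}\rangle=\eta(mm')$. This extends to $m,m'\in[-1,1]$ by continuity. Averaging over $P$ and $Q$ proves (5).

Fix $l$ and put $U=u_1+\dots+u_l$. The $u_b$ are independent and symmetric, so
$$
\mathbb E[Z_l\chi_{\tanh U}]=\mathbb E\frac{\cos2tU}{\prod_b\cosh u_b}=y_P^{\,l}.
$$
Averaging over the excess degree proves (6).

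Symmetry also gives $\mathbb E[Z_l\mid u_b]=1$ and $\mathbb E[Z_l\tanh U\mid u_b]=\tanh u_b$. Substituting $\log\cosh U=U\tanh U-\eta(\tanh U)$ into $\log Z_l$, we find
$$
\mathbb E[Z_l\log Z_l]=l\,\mathbb E\eta(\hat m)-\mathbb E[Z_l\,\eta(\tanh U)]=\int\big[l(1-y_P)-(1-y_P^{\,l})\big]d\mu . \tag{A.2}
$$
Averaging over the degree and expanding the last term of (1) proves (7). ∎

## Appendix B

We prove Lemmas 3 and 4.

*Proof of Lemma 3.* Let $P=\mathcal TP$ be a nontrivial maximizer. For now, let $M=\tanh H>0$ denote the largest point of its support; we identify it with the number in section 3 at the end. Put
$$
\tau=\theta M^{p-2},\qquad g(h)=\operatorname{artanh}(\tau\tanh h),\qquad A=\operatorname{artanh}(\tau M).
$$
The function $g$ is odd, increasing and $\tau$-Lipschitz. It is strictly concave on $[0,\infty)$.

Let $S$ and $\hat S$ be the supports of $h$ and $u$. The extreme points of $\hat S$ are $\pm A$. Since $Z_l>0$, the fixed point equation says that $S$ is the closure of the union of the $l$-fold sums $\hat S+\dots+\hat S$ over the possible excess degrees $l$. Thus $H=dA$, which gives $M=1$ when $d=\infty$.

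Let $\Gamma\le2A$ be the supremum of the lengths of the gaps of $\hat S$ in $[-A,A]$. The $l$-fold sum spans $[-lA,lA]$ and has gaps of length at most $\Gamma$. To see this, move the summands from $-A$ to $A$ one at a time. Hence $S$ has gaps of length at most $\Gamma$.

Taking $m_2=\dots=m_{p-1}=M$ shows that $\hat S$ contains the closure of $g(S)$. This set spans $[-A,A]$ and has gaps of length at most $\tau\Gamma$. So $\Gamma\le\tau\Gamma$, and $\Gamma=0$ because $\tau<1$. Therefore $\hat S=[-A,A]$, and the support of $P$ is $[-M,M]$.

It remains to identify $M$ when $d<\infty$. The number $A$ solves
$$
\theta=\frac{\tanh A}{\tanh^{p-1}(dA)},
$$
and we must show that there is no larger solution. The right-hand side has positive derivative exactly when
$$
\frac{\sinh2dA}{\sinh2A}>d(p-1). \tag{B.1}
$$
The ratio in (B.1) increases with $A$, so it suffices to verify (B.1) at our solution.

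Lemma 2(d), together with $\gamma\le d$ and $q_1\le M^2$, gives $d\tau^2\ge4/3$. We also have $\tau=\tanh A/\tanh H\le(H/d)\coth H$ and $H^2\coth^2H\le H^2+1$. Hence $d\le\frac34(H^2+1)$.

Put $x=2H/3$. Since $d\ge3$, convexity gives $\sinh2A\le(3/d)\sinh x$. Therefore
$$
\frac{\sinh2H}{d\sinh2A}\ge1+\frac43\sinh^2x\ge1+\frac43x^2+\frac49x^4>\frac{27}{16}x^2-\frac14\ge d-1\ge p-1 .
$$
The strict inequality holds because $\frac54-\frac{17}{48}x^2+\frac49x^4$ has negative discriminant as a quadratic in $x^2$. This proves (B.1). ∎

*Proof of Lemma 4.* Choose an excess degree $l\ge2$ of positive probability such that
$$
2\epsilon:=g(H')-H'/l>0 .
$$
If $d<\infty$, then $l=d$ works, by strict concavity and $g(H)=H/d$. If $d=\infty$, any sufficiently large possible $l$ works.

Consider the term with this $l$ in the definition of $\mathcal TQ$. Before reweighting, its output field is
$$
\tilde g(h_1)+u_2+\dots+u_l,\qquad\tilde g(h)=\operatorname{artanh}(\theta m_2\cdots m_{p-1}\tanh h),
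$$
and all the variables are independent. For $|x|\le H'$, let $E_x$ be the event
$$
\tilde g(H')>g(H')-\epsilon,\qquad|u_b-x/l|<\epsilon/l\quad(b=2,\dots,l).
$$
It does not involve $h_1$.

When $Q=P$, the first condition has positive probability because $M$ belongs to the support. The points $x/l$ lie in $\hat S=[-A,A]$. Cover this interval by finitely many open intervals of length $\epsilon/l$ that meet it. Each has positive probability. Probabilities of open sets are lower semicontinuous under weak convergence. Thus the probability of $E_x$ is bounded below, uniformly for $|x|\le H'$ and for $Q$ in a neighbourhood $\mathcal N$ of $P$.

On $E_x$ we have
$$
|x-u_2-\dots-u_l|<H'/l+\epsilon<\tilde g(H').
$$
So there is $x_1\in[-H',H']$ with $\tilde g(x_1)+u_2+\dots+u_l=x$. The function $\tilde g$ is $\theta$-Lipschitz. If $|h_1-x_1|\le\delta$, the output is therefore within $\theta\delta$ of $x$.

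The weight $Z_l$ is at least $(\cosh\beta)^{-l}$. Consequently there is $c>0$ such that, for all $Q\in\mathcal N$ and $\delta>0$,
$$
\inf_{|x|\le H'}(\mathcal TQ)(|h-x|\le\theta\delta)\ge c\inf_{|x|\le H'}Q(|h-x|\le\delta).
$$
For $\delta=2H'$, the infimum on the right is at least $Q(|h|<H')$. After shrinking $\mathcal N$ and $c$, this is at least $c$. Iterating $j$ times proves the lemma. ∎

## Appendix C

We prove Lemma 5.

Part (a) is the classical solution of Zolotarev's problem by Chebyshev–Blaschke products [19], transferred to $[0,x]$ by an automorphism of the disc. The disc slit along $[0,x]$ is conformally equivalent to an annulus whose radii have ratio $e^{\Omega(x)/4}$. The minimum of $\kappa$ over Blaschke products of degree $D$ is attained with all zeros in $[0,x]$. With $q=e^{-D\Omega(x)}$, it equals
$$
\frac{\vartheta_2(q)}{\vartheta_3(q)}=2q^{1/4}\,\frac{\sum_{i\ge0}q^{i(i+1)}}{1+2\sum_{i\ge1}q^{i^2}} .
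$$
The last fraction is at most one. It is at least $1/2$, because $2q^{i^2}\le q^{i(i-1)}+q^{i(i+1)}$. This gives (a).

For (b) and (c), write $B=X/Y$ with $X=\prod_i(v-z_i)$ and $Y=\prod_i(1-z_iv)$. On $[0,1]$ we have $Y>0$ and $|Y'/Y|\le D/(1-\theta)$.

To prove (b), choose $v_0\in[0,x]$ with $|B(v_0)|=\kappa$. Let $I\subset[0,x]$ be an interval of length $x/D$ containing $v_0$. On $I$, the polynomial $Y$ varies by a factor of at most $F=e^{1/(1-\theta)}$, so $|X|\le F|X(v_0)|$. Markov's inequality for polynomials gives
$$
\max_I|X'|\le2FD^3|X(v_0)|/x .
$$
On a subinterval of $I$ of length $x/(4FD^3)$ containing $v_0$, we therefore have $|X|\ge|X(v_0)|/2$. Hence $|B|\ge\kappa/(2F)$ there.

To prove (c), take $I=[x-\ell,x]$. On $[x-\ell,x+\ell^2]$, the polynomial $Y$ varies by a factor of at most $e^{2D\ell/(1-\theta)}$. For $v\in[x,x+\ell^2]$, Chebyshev's bound on the growth of a polynomial outside an interval gives
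$$
|X(v)|\le\cosh\big(D\operatorname{arcosh}(1+2\ell)\big)\max_I|X|\le e^{2D\sqrt\ell}\max_I|X| .
$$
Multiplying the two factors and using $\ell\le\sqrt\ell$ proves (c). ∎
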